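\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[$H$--selfadjoint Wigner matrices with infinite variance]
{On $H$--selfadjoint Wigner matrices with infinite variance: persistence and loss of the nonreal eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large real Wigner matrix with centered entries of finite variance acquires a pair of almost imaginary eigenvalues when one row changes sign. We construct a symmetric density, with all moments of order less than $2/3$, for which the spectrum stays real with probability bounded away from zero along a subsequence of sizes. We also give a sufficient condition for the pair to persist which assumes no moments. For symmetric laws, and along subsequences, this condition cannot be relaxed by any factor tending to infinity. If $6/5\le p<2$ and the diagonal entry of the distinguished row is multiplied by $N^\gamma$, $0\le\gamma<1/2$, then the pair persists for all nondegenerate symmetric laws with a finite $p$-th moment if and only if $\gamma\le 3/4-1/(2p)$. For $\gamma=0$ and symmetric laws we locate the critical moment between $2/3$ and $6/5$.
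\end{abstract}

\maketitle

\section*{Introduction}

Let $H=[-1]\oplus I_N$ and let $W$ be a real symmetric matrix indexed by $0,\dots,N$. The product $HW$ is selfadjoint in the indefinite inner product given by $H$. Exactly one of its eigenvalues in the closed upper half--plane has an eigenvector $y$ with $y^*Hy\le0$, see \cite{GLR} or \cite[Section 2]{W}. It is called the \emph{eigenvalue of nonpositive type} and is denoted by $\beta$. We put
$$
\chi=|\RE\beta|/|\beta|\qquad(\chi=1\text{ if }\beta=0).
$$
Eigenvectors of nonreal eigenvalues satisfy $y^*Hy=0$. Hence the spectrum of $HW$ is real precisely when $\beta\in\Real$, that is, when $\chi=1$.

Fix a real random variable $x$ which is not almost surely constant. Let $x_{ij}=x_{ji}$ ($0\le i\le j$) be independent copies of $x$ and let $W_N=[x_{ij}]_{i,j=0}^N$. Wojtylak \cite[Theorem 8]{W} proved that if $x$ has mean zero and variance $s^2$, then the eigenvalue of nonpositive type of $HW_N/\sqrt N$ tends to $\ii s/\sqrt2$ in probability. For continuous $x$ he deduced that, with probability tending to one, the real eigenvalues strictly interlace those of the minor $[x_{ij}]_{i,j=1}^N/\sqrt N$. His general theorem also admits a corner entry of any size $o(\sqrt N)$ in place of $x_{00}$. To retain this freedom we take deterministic numbers $\alpha_N\ge1$, write $\widetilde W_N$ for $W_N$ with $x_{00}$ replaced by $\alpha_Nx_{00}$, and study
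$$
X_N=H\widetilde W_N
$$
with the corresponding $\beta_N$ and $\chi_N$. The Wigner case is $\alpha_N=1$. No normalization is needed, since $\chi_N$ is invariant under scaling.

We ask how far the hypothesis of finite variance can be weakened. One might expect that it can simply be dropped. If the spectral measure of $W$ at the vector $e_0$ is symmetric, then $\beta$ lies on the imaginary axis. Large entries of a heavy--tailed matrix form a graph which is locally a tree, and spectral measures of trees are symmetric. This expectation is false. The obstruction is a path on three vertices, for which
\begin{equation}\label{jordan}
H\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}
=\begin{bmatrix}0&-1&0\\1&0&1\\0&1&0\end{bmatrix}
\end{equation}
is similar to a Jordan block of size three. If the two edges have nearly equal weights, somewhat larger than $N^{3/2}$, then a corner entry of order one outweighs all the remaining entries of these three rows.

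In Theorem \ref{main} we give a sufficient condition for $\chi_N\to0$ in probability, in terms of the truncated second moments of $x$. In Theorem \ref{ex} we show that for symmetric laws it cannot be relaxed, along subsequences, by any factor tending to infinity. In the Wigner case these results say the following.
\begin{itemize}
\item One has $\chi_N\to0$ in probability if $E|x|^{3/2}<\infty$, if $x$ is symmetric and $E|x|^{6/5}<\infty$, or if $x$ is in the domain of attraction of any stable law.
\item For a symmetric density with all moments of order less than $2/3$ one has $\limsup P(\beta_N\in\Real)>0$. For another one, with no finite positive moment, even $\liminf P(\beta_N\in\Real)>0$.
\item If some positive moment is finite, the sizes $N\le n$ at which $P(\beta_N\in\Real)$ exceeds a given positive number lie in $O(\log\log n)$ dyadic intervals. This order is attained under each moment of order less than $2/3$.
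\end{itemize}
For $\alpha_N=N^\gamma$, Corollary \ref{iff} gives the exact relation between $\gamma$ and the number $p$ of moments, in the range $6/5\le p<2$ for symmetric laws and $3/2\le p<2$ for general laws. We do not determine the critical moment in the Wigner case. For symmetric laws it lies in $[2/3,6/5]$.

The closest work after \cite{W} is that of Pagacz and Wojtylak \cite{PW1,PW2}. They treat other diagonal matrices $H$ and obtain rates of convergence, assuming that all moments are finite. Nonreal outliers of additive perturbations are studied in \cite{OW,R}, and the probability of a real spectrum in a weakly coupled Gaussian model is computed in \cite{AB}. For regularly varying tails, Bordenave, Caputo and Chafa\"\i\ \cite{BCC} proved local convergence of the rescaled $W_N$ to an operator on a tree, and they explain spectral symmetry by bipartiteness. We borrow this idea, but we need a rate and have no regularity of the tail. Proposition \ref{sym} supplies the rate by means of the Efron--Stein inequality. The behavior of $\beta$ near a Jordan block of size three, in deterministic one--parameter families, is described in \cite{SWW}.

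\section{Spectral measures and the eigenvalue of nonpositive type}

In this section $W$ is deterministic and $\sigma$ is its spectral measure at $e_0$. For $r>0$ let $v_r(t)=rt/(r^2+t^2)$ and
$$
m(r)=\int\frac{r^2}{r^2+t^2}\,d\sigma(t),\qquad A(r)=\int v_r\,d\sigma,\qquad D(r)=\int v_r^2\,d\sigma .
$$
The function $m$ is nondecreasing, $|v_r|\le1/2$, and
\begin{equation}\label{mA}
e_0^*(1+\ii W/r)^{-1}e_0=m(r)-\ii A(r).
\end{equation}
The number $A(r)$ measures the asymmetry of $\sigma$, and $D(r)$ measures its mass at the scale $r$.

\begin{lem}\label{det}
If $\beta=0$, then $m(r)\ge1/2$ for all $r$. If $\beta\ne0$, then for $r=|\beta|$
$$
1/4\le m(r)\le3/4,\qquad \chi D(r)\le|A(r)|.
$$
\end{lem}

\begin{proof}
Normalize the nonpositive eigenvector by $y_0=1$. Then $\norm{y-e_0}\le1$, and $Wy=\beta Hy$ reads $(\beta-W)y=2\beta e_0$. If $\beta=0$, this gives $\sigma(\{0\})\ge\norm y^{-2}\ge1/2$.

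Let $\beta\neq0$. Then $e_0$ is orthogonal to $\ker(W-\beta)$, so $Z(t)=(\beta+t)/(\beta-t)$ is defined $\sigma$--almost everywhere. The vector $y-e_0$ is the orthogonal sum of $Z(W)e_0$ and an element of that kernel. Therefore
$$
\int Z\,d\sigma=0,\qquad\int|Z|^2d\sigma\le1 .
$$
The function $h=|1+Z|^2+|1-Z|^2$ has integral at most $4$, and
$$
|1+Z|^2=\frac{r^2}{r^2+t^2}\,h,\qquad|1-Z|^2=\frac{t^2}{r^2+t^2}\,h.
$$
Since $\int(1\pm Z)\,d\sigma=1$, the Cauchy--Schwarz inequality gives $1\le4m(r)$ and $1\le4(1-m(r))$. Finally, with $c=\RE\beta/r$,
$$
|Z|^2-1=\frac{4cv_r}{1-2cv_r}=4cv_r+\frac{8c^2v_r^2}{1-2cv_r}\ge4cv_r+4c^2v_r^2 .
$$
Integration yields $c^2D(r)\le-cA(r)$.
\end{proof}

The scale $|\beta|$ will be random, so we replace it by a point of a fixed grid.

\begin{prop}\label{grid}
Let $0<\ell<L$, $0<\eps<1$ and $d(r)=\max(\ell^2/r^2,\,r^2/L^2)$. If $m(\ell)\le1/8$, $m(L)\ge7/8$ and $\chi\ge\eps$, then
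$$
|A(r)|\ge\eps\,d(r)/16
$$
for at least one of the points $r=\ell e^{k\eps/10}$, $k=0,1,2,\dots$
\end{prop}

\begin{proof}
By Lemma \ref{det}, $r_0=|\beta|$ lies in $(\ell,L)$, and
$$
\frac18\le m(r_0)-m(\ell)=\int\frac{t^2(r_0^2-\ell^2)}{(t^2+r_0^2)(t^2+\ell^2)}\,d\sigma\le\frac{r_0^2}{\ell^2}D(r_0).
$$
In the same way $1/8\le m(L)-m(r_0)\le L^2D(r_0)/r_0^2$. Thus $D_0:=D(r_0)\ge d(r_0)/8$.

Put $h=\eps/10$ and $\phi(u)=\pm A(e^u)$, with the sign for which $\phi(\log r_0)\ge\eps D_0$. Let $I\ni\log r_0$ be the interval between the logarithms of two consecutive grid points. The function $v=v_{e^u}(t)$ satisfies $|\partial_uv|\le|v|$ and $\partial_u^2v=v-8v^3$. Hence on $I$
$$
\phi''\ge\phi-4e^{2h}D_0>\phi-8D_0 .
$$
It follows that $\max(\phi,0)+4D_0u^2$ is convex on $I$, so $\phi\ge(\eps-h^2)D_0$ at one of the endpoints. It remains to note that $d(e^u)$ varies on $I$ by a factor of at most $e^{2h}$.
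\end{proof}

\section{Changing the sign of one entry}

For a real symmetric matrix $Y$ put $g=g(Y)=(1+\ii Y)^{-1}$ and
$$
a_j=\RE g_{jj},\qquad\psi_j=\IM g_{jj},\qquad\Psi(Y)=\sum_j\psi_j^2 .
$$
The matrix $g$ is complex symmetric, $\norm{g-1/2}\le1/2$, and $a_j=\norm{ge_j}^2>0$. The resolvent identity, together with the bound of the diagonal by the trace norm, gives
\begin{equation}\label{rank}
|\Psi(Y)-\Psi(Y')|\le\sum_l|g_{ll}(Y)-g_{ll}(Y')|\le\rank(Y-Y')\min(1,\norm{Y-Y'}).
\end{equation}
For fixed $j$ consider the unit vector $w=ge_j/\sqrt{a_j}$ and define
$$
\rho_{jk}(Y)=|w_k|+\Big(\sum_l|w_lg_{lk}|^2\Big)^{1/2}+\Big|\sum_l\psi_lw_lg_{lk}\Big| .
$$
We have
\begin{equation}\label{rho}
\sum_k\rho_{jk}(Y)^2\le9,\qquad|\rho_{jk}(Y)-\rho_{jk}(Y')|\le9\norm{Y-Y'}.
\end{equation}
Indeed, for each of the three terms the sum of squares over $k$ is at most one. For the second bound, the resolvent identity gives $\norm{g(Y')e_j-ge_j}\le\norm{Y-Y'}\norm{ge_j}$. Thus $w$ changes by at most $2\norm{Y-Y'}$, while $g$ and each $\psi_l$ change by at most $\norm{Y-Y'}$.

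The constant in the next lemma is absolute. In particular, it does not depend on the size of the entries of $Y$.

\begin{lem}\label{flip}
Assume that $Y_{jk}=0$, and let $Y_t$ be $Y$ with the entries $(j,k)$ and $(k,j)$ set to $t$. Put $\rho=\rho_{jk}(Y)$ if $j\ne k$ and $\rho=1$ if $j=k$. There is a number $\lambda$ with $|\lambda|\le C$ such that for all $t\in\Real$
\begin{align}
\sum_l|g_{ll}(Y_{-t})-g_{ll}(Y_t)|^2&\le Ct^2\rho^2,\label{f1}\\
|\Psi(Y_{-t})-\Psi(Y_t)-\lambda t|&\le Ct^2\rho .\label{f2}
\end{align}
\end{lem}

\begin{proof}
Let $g=g(Y)$, $f_l(t)=g_{ll}-g_{ll}(Y_t)$ and $\delta_l=f_l(t)-f_l(-t)$. By \eqref{rank}, $\norm{f(t)}_1\le2\min(1,|t|)$ and $\norm\delta_1\le2$. If $j=k$, this proves \eqref{f1}, and also \eqref{f2} for $|t|>1/2$. For $|t|\le1/2$ one expands $f_l(t)=\ii tg_{lj}^2/(1+\ii tg_{jj})$ to first order in $\ell^1$.

Let $j\ne k$. The formula for the inverse of a rank two perturbation gives
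$$
\Delta(t)f_l(t)=t^2\big(g_{kk}g_{lj}^2+g_{jj}g_{lk}^2-2g_{jk}g_{lj}g_{lk}\big)+2\ii t\,g_{lj}g_{lk},
$$
where
$$
\Delta(t)=\frac{\det(1+\ii Y_t)}{\det(1+\ii Y)}=(1+\ii tg_{jk})^2+t^2g_{jj}g_{kk}\ne0 .
$$
Subtract the same identity at $-t$ and use $\Delta(t)-\Delta(-t)=4\ii tg_{jk}$. The result is
\begin{equation}\label{key}
\delta_l=\frac{4\ii t\sqrt{a_j}}{\Delta(-t)}\big(w_lg_{lk}-w_kf_l(t)\big).
\end{equation}
Since $\RE g_{kk}>0$ and $|g_{jj}|\le\sqrt{a_j}$,
$$
|1+t^2g_{jj}g_{kk}|\ge|g_{jj}|\RE\big(g_{jj}^{-1}+t^2g_{kk}\big)\ge a_j/|g_{jj}|\ge\sqrt{a_j}.
$$
We distinguish two cases. If $|tw_k|\le1/5$, then $|tg_{jk}|\le\sqrt{a_j}/5$, hence $|\Delta(-t)|\ge\sqrt{a_j}/2$, and \eqref{key} gives $\norm\delta_2\le16|t|\rho$. If $|tw_k|>1/5$, then $\norm\delta_1\le2\le10|t|\rho$. This proves \eqref{f1}.

Put $\Lambda=\sum_l\psi_lw_lg_{lk}$ and $\lambda=8\sqrt{a_j}\RE\Lambda$. By \eqref{key},
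\begin{align*}
\Psi(Y_{-t})-\Psi(Y_t)&=\sum_l\big(2\psi_l-\IM f_l(t)-\IM f_l(-t)\big)\IM\delta_l\\
&=\IM\Big[\frac{4\ii t\sqrt{a_j}}{\Delta(-t)}\Big(2\Lambda+O\big(\rho\min(1,|t|)\big)\Big)\Big].
\end{align*}
For $|t|\le1/5$ we have $1/\Delta(-t)=1+O(|t|)$, and \eqref{f2} follows. For $|t|>1/5$, each of the two cases above gives $|\Psi(Y_{-t})-\Psi(Y_t)|\le C|t|\rho$. Since $|\lambda|\le8\rho$ and $|t|\le5t^2$, we obtain \eqref{f2} again.
\end{proof}

\section{Random matrices without moment assumptions}

For large $u$ define $q(u)>0$ by
\begin{equation}\label{q}
u\,E\min\big(1,x^2/q(u)^2\big)=1 .
\end{equation}
This is the typical euclidean length of a vector of $u$ independent copies of $x$. The function $q$ is increasing, and $q(u)^2/u=E\min(q(u)^2,x^2)$ shows that $q(u)\ge c\sqrt u$. Put
$$
\theta=1\ \text{ if the law of $x$ is symmetric},\qquad\theta=1/2\ \text{ otherwise}.
$$
In this section $m$ and $A$ refer to $W_N$.

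\begin{lem}\label{scales}
For every $\delta>0$ there is $K\ge2$ such that, for large $N$,
$$
E\,m(q(N/K))\le\delta,\qquad E\big[1-m(q(KN))\big]\le\delta .
$$
\end{lem}

\begin{proof}
For $L=q(KN)$ we have $1-m(L)\le\min(1,\norm{W_Ne_0}^2/L^2)$, whose expectation is at most $(N+1)/(KN)$.

Let $\ell=q(N/K)$ and $Y=W_N/\ell$. Write $Y'$ for $Y$ without the index $0$, $b=(Y_{j0})_{j\ge1}$ and $G=(1+Y'^2)^{-1}$. The Schur complement formula gives
$$
m(\ell)\le|g_{00}|\le(1+b^\top Gb)^{-1}.
$$
Let $\bar a$ be the average of $a_0,\dots,a_N$. By exchangeability,
$$
(E\,m(\ell))^2\le E\bar a^2=E[\bar a\,m(\ell)],
$$
and \eqref{rank} gives $\sum_ja_j\le\tr G+3$. Fix $\tau\in(0,1)$ and let $I=\{j:G_{jj}\ge\tau\}$. If $|I|<\tau N$, then $\bar a\le2\tau+3/N$. Consequently
\begin{equation}\label{weg}
(E\,m(\ell))^2\le3\tau+3/N+P\big(b^\top Gb\le1/\tau,\ |I|\ge\tau N\big).
\end{equation}

Condition on $Y'$ with $|I|\ge\tau N$. Obtain $b'$ from $b$ by resampling the coordinates in $I$, and put $z=b-b'$. Jensen's inequality, applied to the remaining coordinates, gives
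$$
P(b^\top Gb\le1/\tau)^2\le P(z^\top Gz\le4/\tau).
$$
Given the moduli $|z_j|$, the variable $z^\top Gz$ has mean at least $\tau\norm z^2$ and variance $2\sum_{j\ne k}G_{jk}^2z_j^2z_k^2$. Moreover $\sum_{j,k\in I}G_{jk}^2\le|I|$, and the $z_j$, $j\in I$, are exchangeable. Chebyshev's inequality therefore yields
$$
P(z^\top Gz\le4/\tau)\le P\big(\norm z^2<8/\tau^2\big)+\frac8{\tau^2(|I|-1)} .
$$
Let $x'$ be an independent copy of $x$ and let $P(|x|\le c_1)\ge1/2$. Restricting to $|x'|\le c_1$ we get
$$
E\min(\ell^2,x^2)\le2c_1^2+4E\min(\ell^2,(x-x')^2).
$$
The last expectation is bounded away from zero for $\ell\ge1$, as $x$ is not constant. Hence $E\min(1,z_j^2)\ge cK/N$ for $j\in I$, where $c>0$ depends only on the law of $x$. From $e^{-u}\le1-\min(1,u)/2$ we obtain
$$
P\big(\norm z^2<8/\tau^2\big)\le\exp(8/\tau^2-c\tau K/2).
$$
In \eqref{weg} we now choose first $\tau$, then $K$, and then $N$.
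\end{proof}

\begin{prop}\label{sym}
Let $K\ge2$. There is $C$, depending only on $K$ and the law of $x$, such that for large $N$, all $r\ge q(N/K)$ and all $\tau>0$
$$
P(|A(r)|\ge\tau)\le\frac C{N^\theta}\Big(\frac{q(2N)^2}{r^2\tau^2}+\frac1\tau\Big).
$$
\end{prop}

\begin{proof}
Put $B=q(2N)$ and $\varkappa=B/r$. Call a pair $e=\{j,k\}$, possibly with $j=k$, \emph{small} if $|x_e|\le B$ and \emph{large} otherwise. Let $\mu=E[x\mid|x|\le B]$. Set $t_e=(x_e-\mu)/r$ for small $e$ and $t_e=0$ for large $e$. By \eqref{q},
\begin{equation}\label{te}
P(e\text{ is large})\le\frac1{2N},\qquad Et_e=0,\qquad Et_e^2\le\frac{\varkappa^2}{2N}.
\end{equation}
In the symmetric case $\mu=0$. In the other case we may assume $\varkappa^2\le\sqrt N$, since otherwise the assertion is trivial. Splitting the expectation at $\ell=q(N/K)$ then gives
$$
|\mu|\le2\ell\sqrt{K/N}+2BK/N\le Cr/\sqrt N.
$$

For $s\in[0,1/2]$ obtain $Y^s$ from the matrix $[(x_{jk}-\mu)/r]$ by changing the sign at each small pair independently with probability $s$. The entries of $Y^s$ on and above the diagonal are i.i.d. Since $r\ge c\sqrt{N/K}$, each of them has modulus at most $C/\sqrt N$ with probability at least $1/2$.

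For $e=\{j,k\}$, $j<k$, let $\rho_e$ be the value of $\rho_{jk}$ at the matrix $Y^s$ with the entries at $e$ set to zero. It is independent of $x_e$ and $Y^s_e$. By \eqref{rho} and exchangeability,
\begin{equation}\label{rhoe}
E\rho_e^2\le2E\big[\rho_e^2;\,|Y_e^s|\le C/\sqrt N\big]\le4E\rho_{jk}(Y^s)^2+C/N\le C/N .
\end{equation}

Consider first $s=1/2$. Let $\bar\psi_l$ be the conditional expectation of $\psi_l=\psi_l(Y^{1/2})$ given all the $x_e$. The Efron--Stein inequality \cite{ES}, applied to the signs, together with \eqref{f1}, \eqref{te} and \eqref{rhoe}, gives
\begin{equation}\label{var}
\sum_lE(\psi_l-\bar\psi_l)^2\le C\Big(N^2\cdot\frac{\varkappa^2}N\cdot\frac1N+N\cdot\frac{\varkappa^2}N\Big)\le C\varkappa^2 .
\end{equation}

To estimate $\bar\psi_l$, regard the large pairs as edges of a graph and count loops as cycles. Write $Y^{1/2}=S+F+Z$, where $S$ carries the small pairs, $Z$ the large pairs lying on a cycle, and $F$ the other large pairs. The expected number of pairs in $Z$ is at most $\sum_{k\ge1}((N+1)/2N)^k\le3$. The graph of $F$ is a forest, so $UFU=-F$ for a diagonal matrix $U$ of signs. Given the $x_e$, the matrix $-U(F+S)U$ has the same law as $F+S$, whereas all its numbers $\psi_l$ have the opposite sign. Hence $\psi_l(F+S)$ has conditional mean zero, and \eqref{rank} gives
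\begin{equation}\label{mean}
\sum_lE|\bar\psi_l|\le E\rank Z\le6 .
\end{equation}
If $x$ is symmetric, $Y^{1/2}$ has the law of $W_N/r$. The assertion then follows from \eqref{mA}, \eqref{var}, \eqref{mean}, exchangeability and Markov's inequality.

In general let $\Phi(s)=E\Psi(Y^s)$, which is a polynomial in $s$. By \eqref{var} and \eqref{mean}, $\Phi(1/2)\le C(\varkappa^2+1)$. The derivative $\Phi'(s)$ is the sum over $e$ of $E[\Psi(Y_{-t_e})-\Psi(Y_{t_e})]$, where $Y$ stands for $Y^s$ with the entries at $e$ set to zero. The linear term in \eqref{f2} has mean zero, since $t_e$ is centered and independent of $Y$. Therefore
$$
|\Phi'(s)|\le C\Big(N^2\cdot\frac{\varkappa^2}N\cdot\frac1{\sqrt N}+N\cdot\frac{\varkappa^2}N\Big)\le C\varkappa^2\sqrt N .
$$
The matrix $Y^0-W_N/r$ has rank at most one. Using \eqref{rank} once more we get
$$
E A(r)^2\le\frac{\Phi(0)+1}{N+1}\le C\Big(\frac{\varkappa^2}{\sqrt N}+\frac1N\Big).
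$$
Chebyshev's inequality and $\min(1,N^{-1}\tau^{-2})\le N^{-1/2}\tau^{-1}$ complete the proof.
\end{proof}

\section{Main results}

For $K\ge2$ put
$$
\mathcal R_N(K)=\Big(\alpha_N^2+\frac{q(2N)^2}{N^\theta}\Big)\frac{q(KN)}{q(N/K)^3}.
$$

\begin{thm}\label{main}
Let $x$ be any nonconstant real random variable. For every $\eps\in(0,1)$ there are $K$, $C$ and $N_0$, depending only on $\eps$ and the law of $x$, such that
$$
P(\chi_N\ge\eps)\le\eps+C\,\mathcal R_N(K),\qquad N\ge N_0 .
$$
In particular, if $\mathcal R_N(K)\to0$ for every $K$ along some sequence of sizes, then along this sequence $\chi_N\to0$ in probability and $P(\beta_N\in\Real)\to0$.
\end{thm}

\begin{proof}
Let $m$ and $A$ refer to $W_N$, and put $\ell=q(N/K)$, $L=q(KN)$. By Lemma \ref{scales} we can choose $K$ and $c_1$ so that, for large $N$, the event
\begin{equation}\label{good}
m(\ell)\le1/16,\qquad m(L)\ge15/16,\qquad|x_{00}|\le c_1
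\end{equation}
has probability at least $1-\eps$. We may assume that $c_1\mathcal R_N(K)^{1/2}\le\eps/32$, since otherwise the bound is trivial for large $C$.

The function $d$ of Proposition \ref{grid} satisfies
$$
d(\ell)=d(L)=1,\qquad d(r)\ge\ell/L,\qquad r\,d(r)\ge\ell^{3/2}L^{-1/2}.
$$
By \eqref{mA}, on the event \eqref{good} the passage from $W_N$ to $\widetilde W_N$ changes $m(r)$ and $A(r)$ by at most $c_1\alpha_N/r\le\eps\,d(r)/32$. So Proposition \ref{grid} applies to $\widetilde W_N$. It shows that \eqref{good} and $\chi_N\ge\eps$ imply $|A(r)|\ge\eps\,d(r)/32$ at some point of the grid. By Proposition \ref{sym} this has probability at most
$$
\frac C{N^\theta}\sum_r\Big(\frac{q(2N)^2}{r^2d(r)^2}+\frac1{d(r)}\Big)\le\frac C{N^\theta}\Big(\frac{q(2N)^2L}{\ell^3}+\frac L\ell\Big)\le C\,\mathcal R_N(K).
$$
Here we used that both summands decay geometrically on either side of $r=\sqrt{\ell L}$, and that $\ell\le q(2N)$.
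\end{proof}

If $x$ has no atoms, the interlacing result of \cite{W} carries over with its proof. Indeed, let $C_N=[x_{ij}]_{i,j=1}^N$ and $b=(x_{j0})_{j=1}^N$. The zeros of
\begin{equation}\label{Q}
Q(\lambda)=-\alpha_Nx_{00}-\lambda+b^\top(C_N-\lambda)^{-1}b
\end{equation}
are eigenvalues of $X_N$. Almost surely $b$ is cyclic for $C_N$, and then $Q$ has a zero in each of the $N-1$ gaps between the eigenvalues of $C_N$. If $\beta_N\notin\Real$, these zeros exhaust the real spectrum of $X_N$.

\begin{cor}\label{suff}
Let $x$ be nonconstant.
\begin{itemize}
\item[(i)] If $q(2u)=O(q(u))$ and $\alpha_N=o(q(N))$, then $\chi_N\to0$ in probability. The condition on $q$ holds in the domain of attraction of every stable law.
\item[(ii)] Let $E|x|^p<\infty$, where $3/2\le p<2$, or $6/5\le p<2$ if $x$ is symmetric. If $\alpha_N=O(N^{3/4-1/(2p)})$, then $\chi_N\to0$ in probability.
\item[(iii)] Let $\alpha_N=1$ and $E|x|^p<\infty$ for some $p>0$. For each $\eps\in(0,1)$, the sizes $N\le n$ with $P(\chi_N\ge\eps)\ge2\eps$ lie in $O(\log\log n)$ of the intervals $[2^j,2^{j+1})$.
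\end{itemize}
\end{cor}

\begin{proof}
(i) Here $\mathcal R_N(K)=O(\alpha_N^2/q(N)^2+N^{-1/2})$. In a stable domain of attraction $E\min(1,x^2/t^2)$ is regularly varying of negative index, so $q$ is regularly varying.

(ii) For $0<p<2$ dominated convergence gives $t^pE\min(1,x^2/t^2)\to0$, that is, $q(u)=o(u^{1/p})$. Since $q(u)\ge c\sqrt u$,
$$
\mathcal R_N(K)=o\big(\alpha_N^2N^{1/p-3/2}+N^{3/p-3/2-\theta}\big)=o(1).
$$

(iii) We may take $p<2$. Let $K$ be as in Theorem \ref{main}, choose an integer $k$ with $2^k\ge K$, and put $f(j)=\log_2q(2^j)$. Then $f$ increases and $f(j)=O(j)$. We have
$$
\mathcal R_N(K)\le CN^{-1/2}\big(q(KN)/q(N/K)\big)^3.
$$
So if $j$ is large and $[2^j,2^{j+1})$ contains one of the sizes in question, then $f(j+k+1)-f(j-k)\ge j/7$. The sum of these increments over $J\le j\le2J$ is $O(J)$. Each range $[J,2J]$ thus contains a bounded number of such $j$.
\end{proof}

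\section{Two examples}

\begin{thm}\label{ex}
In each of the following statements the law of $x$ is symmetric and has a density.
\begin{itemize}
\item[(i)] Let $\alpha_N=N^\gamma$ with $0\le\gamma<1/2$, and let $\omega_N\to\infty$. There are a law with $E|x|^p<\infty$ for all $0<p<2/(3-4\gamma)$ and sizes $N_k\to\infty$ such that
\begin{equation}\label{fail}
\liminf_{k\to\infty}P(\beta_{N_k}\in\Real)>0,
\end{equation}
although $\mathcal R_{N_k}(K)=o(\omega_{N_k})$ for every $K$.
\item[(ii)] Let $\alpha_N=1$ and $0<p<2/3$. There is a law with $E|x|^p<\infty$ for which \eqref{fail} holds along sizes $N_k\to\infty$ satisfying $N_k^3\le N_{k+1}\le N_k^C$.
\item[(iii)] Let $\alpha_N=1$. There is a law with $\liminf_{N\to\infty}P(\beta_N\in\Real)>0$.
\end{itemize}
\end{thm}

Part (ii) shows that the order $\log\log n$ in Corollary \ref{suff}(iii) is optimal for $p<2/3$, and part (iii) shows that the moment assumption there cannot be omitted. We begin with the effect of the block \eqref{jordan}.

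\begin{prop}\label{path}
Let $x$ be symmetric and have a density. Along a sequence of sizes $N\to\infty$ let $s,M\ge1$ depend on $N$, and put
$$
\alpha=\alpha_N,\qquad\eta=(M^2\alpha)^{1/3},\qquad w=2\eta^2/M .
$$
Assume that, for some $c>0$ and large $N$,
\begin{itemize}
\item[(E1)] $\eta=o(M)$ and $s^2N=o(\alpha\eta)$;
\item[(E2)] $P(|x|>s)\le1/N$, and the density is at least $c$ on $[-1,1]$ and at least $c/(Nw)$ on $[M,M+w]$;
\item[(E3)] with probability at least $1/2$, the matrix $F=[x_{ij}1_{|x_{ij}|>s}]_{i,j=3}^N$ has no eigenvalue with modulus in $(1,2\eta)$.
\end{itemize}
Then $\liminf P(\beta_N\in\Real)>0$ along this sequence.
\end{prop}

\begin{proof}
By (E1), $\alpha=\eta^3/M^2=o(\eta)$ and $s\sqrt N=o(\eta)$. Let $\mathcal E$ be the event
\begin{gather*}
x_{00}\in[-1,-0.9],\qquad|x_{11}|,|x_{22}|,|x_{02}|\le0.1,\qquad|x_{ij}|\le s\quad(i\le2<j),\\
x_{01}\in M+\frac{\eta^2}M\,[0,\,0.1],\qquad x_{12}\in M+\frac{\eta^2}M\,[1.7,\,1.9].
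\end{gather*}
By (E2), $P(\mathcal E)\ge c'/N^2$ for some $c'>0$.

Let $W'=[x_{ij}]_{i,j=3}^N$. The entries of $W'-F$ on and above the diagonal are independent, centered and bounded by $s$. Hence $\norm{W'-F}\le Cs\sqrt N$ with probability tending to one \cite[Corollary 4.4.8]{V}. Let $\mathcal E'$ be the intersection of this event with the event in (E3). It is independent of $\mathcal E$, and $P(\mathcal E')\ge1/3$ for large $N$.

We claim that $\beta_N\in\Real$ on $\mathcal E\cap\mathcal E'$ for large $N$. Let $\lambda=\eta y$ with $y\in[0.1,1]$. All estimates below are uniform in $y$ and on the event. We have $\norm{(W'-\lambda)^{-1}}\le20/\eta$, and the block joining the indices $0,1,2$ to the others has squared norm at most $3Ns^2$. By (E1), the Schur complement of $W'-\lambda$ in $\widetilde W_N-\lambda H$ is
$$
T=\begin{bmatrix}\lambda+\alpha x_{00}&x_{01}&x_{02}\\x_{01}&x_{11}-\lambda&x_{12}\\x_{02}&x_{12}&x_{22}-\lambda\end{bmatrix}+o(\alpha).
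$$
Expanding the determinant and using $\alpha M^2=\eta^3$ we get
\begin{align*}
\det T&=\lambda^3-\lambda(x_{12}^2-x_{01}^2)-M^2(\alpha x_{00}+x_{22}-2x_{02})+o(\eta^3)\\
&=\eta^3\big(y^3-uy+\kappa+o(1)\big),
\end{align*}
where $u\in[3,4]$ and $\kappa\in[0.6,1.3]$ do not depend on $y$. The lower right $2\times2$ block $T'$ of $T$ has determinant $-M^2(1+o(1))$. Thus $C_N-\lambda$ is invertible on the whole interval, and the function \eqref{Q} satisfies
$$
Q(\eta y)=-\frac{\det T}{\det T'}=\alpha\big(y^3-uy+\kappa+o(1)\big).
$$
The cubic is at least $0.2$ at $y=0.1$ and at most $-0.7$ at $y=1$. So there is $\lambda\in(\eta/10,\eta)$ with
$$
Q(\lambda)=0,\qquad Q'(\lambda)=\norm{(C_N-\lambda)^{-1}b}^2-1\le0.
$$
The vector $(1,-(C_N-\lambda)^{-1}b)$ is then a nonpositive eigenvector of $X_N$ for $\lambda$. This proves the claim.

The indices $(1,2)$ may be replaced by any of the $N(N-1)$ ordered pairs $(j,k)$ of distinct nonzero indices. The resulting events are disjoint, because $j$ is the only index with $|x_{0j}|>s$ and $k$ is the only nonzero index with $|x_{jk}|>s$. Hence $P(\beta_N\in\Real)\ge c'/4$ for large $N$.
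\end{proof}

Both examples have the following form. The variable $x$ is symmetric. With probability $p_k$ ($k\ge1$) its modulus is uniform on $[M_k,M_k+w_k]$, where $w_k\le M_k$ and the intervals are disjoint. With the remaining probability, which will be at least $1/2$, its modulus is uniform on $[0,1]$. We call $M_k$ the \emph{level} of an entry whose modulus lies in the $k$-th interval. The next lemma serves to verify (E3).

\begin{lem}\label{forest}
{\rm(i)} For every $\delta>0$ there is $c_0\in(0,1/10)$ with the following property. If $N$ is large and $P(|x|>s)\le c_0/N$, then with probability at least $3/4$ the graph of $F$ is a forest whose components have at most $\delta\log N$ vertices.

{\rm(ii)} Consider a symmetric matrix whose graph is a tree on $n$ vertices and whose nonzero entries all have a level. Let $\lambda_1\ge\lambda_2\ge\dots$ be its positive eigenvalues. Let $\Pi_r$ be the largest product of levels over the matchings with $r$ edges, and $\Pi_0=1$. Then the spectrum is symmetric and
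$$
4^{-n}\,\Pi_r/\Pi_{r-1}\le\lambda_r\le4^n\,\Pi_r/\Pi_{r-1}.
$$
\end{lem}

\begin{proof}
(i) The expected number of cycles, loops included, is at most $\sum_{k\ge1}c_0^k<1/9$. The expected number of trees on $n$ vertices is at most
$$
\binom Nnn^{n-2}(c_0/N)^{n-1}\le eN(ec_0)^{n-1}.
$$
For $n=\lfloor\delta\log N\rfloor+1$ and small $c_0$ this tends to zero.

(ii) The characteristic polynomial of a tree is its matching polynomial, see \cite{GG}. That is, it equals $\sum_r(-1)^r\nu_rz^{n-2r}$, where $\nu_r$ is the sum, over matchings with $r$ edges, of the products of the squared entries. So $\nu_r$ is the $r$-th elementary symmetric function of the $\lambda_i^2$. Comparing each of the two sums with its largest term gives
$$
(\lambda_1\cdots\lambda_r)^2\le\nu_r\le2^n(\lambda_1\cdots\lambda_r)^2,\qquad\Pi_r^2\le\nu_r\le4^n\Pi_r^2 .
$$
Now divide the estimates for $r$ by those for $r-1$.
\end{proof}

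\begin{proof}[Proof of Theorem \ref{ex}]
\emph{The first example.} Let $0\le\gamma<1/2$, and take $c_0$ from Lemma \ref{forest} for $\delta=(1/2-\gamma)/2$. Start with $s_1=2$. Given $s_k$, choose an integer $N_k\ge s_k^6$ and put
\begin{gather*}
M_k=s_k^4N_k^{3/2-2\gamma},\qquad\eta_k=(M_k^2N_k^\gamma)^{1/3}=s_k^{8/3}N_k^{1-\gamma},\\
w_k=2\eta_k^2/M_k,\qquad p_k=\frac{c_0}{2N_k},\qquad s_{k+1}=2M_k .
\end{gather*}
Then $N_{k+1}\ge N_k^3$ and $P(|x|>s_k)\le c_0/N_k$. We apply Proposition \ref{path} with $N=N_k$, $s=s_k$ and $M=M_k$. Condition (E2) is clear, and (E1) follows from
$$
\eta/M=s^{-4/3}N^{\gamma-1/2},\qquad s^2N/(\alpha\eta)=s^{-2/3}.
$$
Since $N_k^2\sum_{j>k}p_j\to0$, with probability tending to one all nonzero entries of $F$ have level $M$. If in addition the event of Lemma \ref{forest}(i) occurs, every nonzero eigenvalue of $F$ has modulus at least
$$
4^{-\delta\log N}M\ge N^{\gamma-1/2}M\ge2\eta.
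$$
Thus (E3) holds, and \eqref{fail} follows. Moreover,
\begin{equation}\label{mom}
E|x|^p\le1+2^p\sum_ks_k^{4p}N_k^{p(3/2-2\gamma)-1}.
\end{equation}

For (i) choose $N_k\ge s_k^{k+5}$ so large that $\omega_{N_k}\ge s_k^7$. The series \eqref{mom} then converges whenever $p(3/2-2\gamma)<1$. From \eqref{q} we get, with constants depending on $K$,
$$
q(2N_k)\le2s_k\sqrt{N_k},\qquad q(KN_k)\le CM_k,\qquad q(N_k/K)\ge c\sqrt{N_k}.
$$
Hence $\mathcal R_{N_k}(K)=O(s_k^6)=o(\omega_{N_k})$.

For (ii) take $\gamma=0$ and $N_k=\lceil s_k^h\rceil$, where $h\ge6$ satisfies $p(3/2+4/h)<1$. Then \eqref{mom} converges and $N_{k+1}\le N_k^C$.

\emph{The second example.} Let $\alpha_N=1$, take $c_0$ for $\delta=1/2$, and put
$$
M_0=2,\qquad M_k=M_{k-1}^{2k},\qquad w_k=2M_k^{1/3},\qquad p_k=c_02^{-k-2}.
$$
For $2^k\le N<2^{k+1}$ use $s=2M_{k-1}$ and $M=M_k$, so that $\eta=M_k^{2/3}$. Then $P(|x|>s)\le c_0/N$ and $p_k\ge c_0/(4N)$, and (E1), (E2) hold.

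With probability at least $3/4$ the components of $F$ are trees with at most $k$ vertices. For such a tree
$$
\Pi_r/\Pi_{r-1}=\prod_{j\ge k}M_j^{n_j},\qquad n_j\in\mathbb Z,\quad\sum_jn_j=1,\quad\sum_j|n_j|\le k .
$$
Let $J$ be the largest index with $n_J\ne0$. If $J=k$, the product equals $M_k$. If $J>k$, the product of the factors with $j<J$ lies between $M_J^{-1/2}$ and $M_J^{1/2}$, so the whole product is at least $M_k$ or at most $1/M_k$. By Lemma \ref{forest}(ii), for large $k$ every eigenvalue of $F$ has modulus at least $4^{-k}M_k\ge2\eta$ or at most $4^k/M_k\le1$. This is (E3), and (iii) follows.
\end{proof}

\begin{cor}\label{iff}
Let $6/5\le p<2$ and $\alpha_N=N^\gamma$ with $0\le\gamma<1/2$. Then $P(\beta_N\in\Real)\to0$ for every nonconstant symmetric $x$ with $E|x|^p<\infty$ if and only if
$$
\gamma\le\frac34-\frac1{2p}.
$$
For $3/2\le p<2$ the same holds with the word ``symmetric'' omitted.
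\end{cor}

\begin{proof}
Sufficiency is Corollary \ref{suff}(ii). The opposite inequality means that $p<2/(3-4\gamma)$, and then Theorem \ref{ex}(i) applies.
\end{proof}

The curve $\gamma=3/4-1/(2p)$ reaches the Wigner case $\gamma=0$ at $p=2/3$. For symmetric laws this exponent is exact along sizes with $q(2N)=N^{1/2+o(1)}$. Along such sizes any moment of order greater than $2/3$ gives $\mathcal R_N(K)\to0$, and the sizes in Theorem \ref{ex}(i) are of this kind. Whether such a moment suffices along all sizes remains open.

\end{document}
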